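\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{\it Remark}
\newtheorem{exa}{\it Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{\Large\bf AN ELEMENTARY PROOF AND A CORRECTION OF THE
$\eps$-OPTIMALITY CRITERION FOR REVERSE CONVEX PROGRAMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\sl Abstract.}
El Maghri and Sellak used vector optimization to describe the $\eps$-minimizers of a
convex function under a constraint $h(x)\geq 0$ by an inclusion between
$\eps$-subdifferentials. Their theorem is false as stated, even for smooth convex
functions on $\R$, because a multiplier may vanish. Keeping exactly their hypotheses, we
correct the criterion and prove it in a few lines from the definitions. The multiplier is
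given by an explicit formula, so no vector optimization, separation theorem or
subdifferential calculus is needed. The original inclusion is recovered for finite
functions in every case where it is valid, and for extended-valued objectives under a
qualification condition.}

\section{Introduction}

A basic model of global optimization is the reverse problem
$$
\mbox{(ROP)}\qquad \mathrm{Min}\ f(x)\quad\mbox{subject to}\quad h(x)\geq 0,
$$
where $X$ is a real topological vector space and $f,h:X\to\R\cup\{+\infty\}$. When $h$ is
convex, the feasible set is the complement of a convex set, and local conditions cannot
certify global optimality. Such problems go back to Rosen \cite{ros}; see \cite{hil,tse}
for solution methods.

On the theoretical side, Tuy \cite{tuy} tested optimality by maximizing $h$ over a
sublevel set of $f$, and Hiriart-Urruty \cite{hir2} treated exact solutions for finite
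convex data by means of $\eps$-subdifferentials. Correa, L\'opez and P\'erez-Aros
\cite[Theorem 3.1]{clp} obtained a Fritz John condition of this type for exact solutions
of DC constrained programs, using a max-function and $\eps$-subdifferential calculus.
Approximate solutions were considered by El Maghri and Sellak \cite{ems} under the
hypotheses
$$
({\cal A})\qquad\left\{\begin{array}{l}
f \mbox{ is convex, and } \partial h(x)\neq\emptyset \mbox{ for all } x\in\dom h,\\[.1cm]
\bar x\in\dom f,\quad h(\bar x)=0,\quad \eps\geq 0,\quad
-\infty\leq\inf_X f<f(\bar x)-\eps.
\end{array}\right.
$$
(Their condition $({\cal H}')$ asks that $\partial_\eta h(x)\neq\emptyset$ for all
$\eta\geq0$, which is equivalent because $\partial h(x)\subseteq\partial_\eta h(x)$.)
Their main result \cite[Theorem 3]{ems} asserts that
$$
({\cal O})\qquad \bar x\in\eps\mbox{-}\argmin_{h(x)\geq 0}f(x)
$$
is equivalent to
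$$
({\cal I})\qquad \forall\eps'\geq0,\quad \partial_{\eps'}h(\bar x)\subseteq
\bigcup_{\alpha>0}\partial_{\alpha\eps+\eps'}(\alpha f)(\bar x).
$$
The argument passes through a bicriteria program, two efficiency criteria for differences
of vector mappings, and a scalarization theorem for Pareto subdifferentials.

This equivalence cannot be proved as stated: it fails for $f(x)=x$, $h(x)=e^x-1$,
$\bar x=0$ (Example \ref{ex1}). In this paper, we prove the corrected equivalence under
$({\cal A})$ alone (Theorem \ref{main}). The proof consists of rewriting the definitions
(Lemma \ref{dict}) and applying the convexity inequality once (Lemma \ref{mult}), and it
quotes no other result. Examples show that each change made to $({\cal I})$ is needed.
Section \ref{special} then gives conditions under which $({\cal I})$ can be kept unchanged.

The ingredients are classical. The description of $\eps$-subgradients by affine minorants
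can be found in \cite[Proposition 1]{dol}, and linearizing a reverse constraint is standard
in duality theory \cite{lem}. Viewing a subgradient at another point as an
$\eps'$-subgradient at $\bar x$ is the idea behind the DC criterion of \cite{hir1}, and our
sufficiency step uses it as in the proof of \cite[Theorem 3.1]{clp}. Lemma \ref{mult} is
the one-constraint convex Farkas lemma (cf.\ \cite{fgh}), proved here by comparing ratios,
as in the one-dimensional step of the Hahn--Banach theorem. Our contribution is the
corrected statement and the observation that these facts suffice.

\section{An affine minorant approach}

Hypotheses $({\cal A})$ are assumed throughout. For $\varphi:X\to\R\cup\{+\infty\}$,
$z\in\dom\varphi$ and $\eta\geq0$, we write
$$
\partial_\eta\varphi(z)=\{x^*\in X^*:\ \forall x\in X,\
\langle x^*,x-z\rangle-\eta\leq\varphi(x)-\varphi(z)\},\qquad \partial=\partial_0.
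$$
Property $({\cal O})$ means that $f(x)\geq f(\bar x)-\eps$ whenever $h(x)\in[0,+\infty]$.
Put
$$
g=f-f(\bar x)+\eps,\qquad U=\{x\in X:\ g(x)<0\}.
$$
By $({\cal A})$, $g$ is convex and $U\neq\emptyset$. To each pair
$(x^*,\eps')\in X^*\times\R_+$ we associate the affine function
\begin{equation}\label{ell}
\ell(x)=\langle x^*,x-\bar x\rangle-\eps'.
\end{equation}
Every continuous affine function $\ell\leq h$ has this form, with
$\eps'=-\ell(\bar x)\geq-h(\bar x)=0$.

\begin{lem}\label{dict}
Property $({\cal O})$ holds iff $h<0$ on $U$. Moreover, for $\alpha>0$,
$$
x^*\in\partial_{\eps'}h(\bar x)\ \Leftrightarrow\ \ell\leq h,\qquad\quad
x^*\in\partial_{\alpha\eps+\eps'}(\alpha f)(\bar x)\ \Leftrightarrow\ \ell\leq\alpha g.
$$
\end{lem}

\noindent{\em Proof.}\quad Property $({\cal O})$ says that no point of $U$ is feasible.
The two equivalences are the definition of $\partial_\eta$, since $h(\bar x)=0$ and
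$\alpha g=\alpha f-\alpha f(\bar x)+\alpha\eps$.\hfill$\Box$

\section{An auxiliary result}

\begin{lem}\label{mult}
Let $\ell$ be an affine function with $\ell\leq0$ on $U$, and put
\begin{equation}\label{alpha}
\alpha_\ell=\inf_{u\in U}\frac{\ell(u)}{g(u)}\in\R_+.
\end{equation}
Then $\ell\leq\alpha_\ell\,g$ on $\dom f$.
\end{lem}

\noindent{\em Proof.}\quad If $g(x)<0$, multiply $\alpha_\ell\leq\ell(x)/g(x)$ by $g(x)$.
Now let $0\leq g(x)<+\infty$ and $u\in U$. For $t>-g(x)/g(u)$ we have $g(x)+tg(u)<0$, so
$(x+tu)/(1+t)\in U$ by convexity, whence $\ell(x)+t\ell(u)\leq0$. Letting
$t\downarrow-g(x)/g(u)$ gives $\ell(x)\leq g(x)\,\ell(u)/g(u)$. Take the infimum over
$u\in U$.\hfill$\Box$

\section{The main result}

The term missing from $({\cal I})$ is the one for $\alpha=0$. It is the following set of
$\eps'$-normals to $\dom f$:
$$
S_{\eps'}=\{x^*\in X^*:\ \langle x^*,x-\bar x\rangle\leq\eps'\mbox{ for all }x\in\dom f,
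\mbox{ strictly if }x\in U\}.
$$
When $f$ is finite, $S_0=\emptyset$ and $S_{\eps'}=\{0\}$ for $\eps'>0$.

\begin{thm}\label{main}
Under $({\cal A})$, one has $\bar x\in\eps\mbox{-}\argmin_{h(x)\geq0}f(x)$ if and only if
$U\subseteq\dom h$ and
$$
({\cal I}')\qquad \forall\eps'\geq0,\quad \partial_{\eps'}h(\bar x)\subseteq
S_{\eps'}\cup\bigcup_{\alpha>0}\partial_{\alpha\eps+\eps'}(\alpha f)(\bar x).
$$
\end{thm}

\noindent{\em Proof.}\quad Both parts are read through Lemma \ref{dict}.

\medskip\noindent
Necessity: we have $h<0$ on $U$, so $U\subseteq\dom h$. Let
$x^*\in\partial_{\eps'}h(\bar x)$. Then $\ell\leq h<0$ on $U$, and Lemma \ref{mult} gives
$\ell\leq\alpha g$ on $\dom f$ with $\alpha=\alpha_\ell\geq0$. If $\alpha>0$, then
$x^*\in\partial_{\alpha\eps+\eps'}(\alpha f)(\bar x)$. If $\alpha=0$, then
$x^*\in S_{\eps'}$.

\medskip\noindent
Sufficiency: let $u\in U\subseteq\dom h$ and choose $x^*\in\partial h(u)$. The function
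$\ell=h(u)+\langle x^*,\cdot-u\rangle$ minorizes $h$, so
$x^*\in\partial_{\eps'}h(\bar x)$ with $\eps'=-\ell(\bar x)$. By $({\cal I}')$, either
$x^*\in S_{\eps'}$ or $\ell\leq\alpha g$ for some $\alpha>0$. In both cases
$h(u)=\ell(u)<0$. Hence $h<0$ on $U$.\hfill$\Box$

\bigskip

The next three examples satisfy $({\cal A})$, with $h$ convex and nonconcave, and each
contradicts \cite[Theorem 3]{ems}. The first two show that $S_{\eps'}$ cannot be omitted,
and the third that $U\subseteq\dom h$ cannot be omitted. We write $\delta_C$ for the
function equal to $0$ on $C$ and to $+\infty$ elsewhere.

\begin{exa}\label{ex1}\em
Let $X=\R$, $f(x)=x$, $h(x)=e^x-1$, $\bar x=0$ and $\eps\geq0$. The feasible set is
$[0,+\infty)$, so $({\cal O})$ holds. Since $h\geq-1$, we have $0\in\partial_1h(0)$. But
$\partial_\eta(\alpha f)(0)=\{\alpha\}$ for all $\eta\geq0$ and $\alpha>0$, so
$({\cal I})$ fails.
\end{exa}

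\begin{exa}\label{ex2}\em
Let $D$ be the closed unit disc of $\R^2$, $f(x)=x_2+\delta_D(x)$, $h(x)=e^{x_1-1}-1$,
$\bar x=(1,0)$ and $\eps=0$. Here $f$ is bounded below. The only feasible point of $D$ is
$\bar x$, so $({\cal O})$ holds. Since $(1,0)\in\partial h(\bar x)$, condition
$({\cal I})$ would give $\alpha>0$ with $x_1-\alpha x_2\leq1$ on $D$. This is impossible,
as the maximum of $x_1-\alpha x_2$ on $D$ is $\sqrt{1+\alpha^2}$.
\end{exa}

\begin{exa}\label{ex3}\em
Let $X=\R$, $f(x)=x^2-1+\delta_{[0,+\infty)}(x)$, $h(x)=x^2-1+\delta_{(0,+\infty)}(x)$,
$\bar x=1$ and $\eps=0$. By continuity, each affine minorant of $h$ minorizes $g=f$, so
$({\cal I})$ holds with $\alpha=1$. But $h(0)=+\infty$ and $f(0)<f(\bar x)$, so
$({\cal O})$ fails.
\end{exa}

\begin{rem}\label{rem}\em We compare Theorem \ref{main} with the statement in \cite{ems}.
\begin{itemize}
\item[(a)] Formula (\ref{alpha}) finds a positive multiplier whenever one exists. Indeed,
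if $\ell\leq\alpha g$ with $\alpha>0$, division by $g(u)<0$ gives $\alpha\leq\alpha_\ell$.
So the necessity proof yields $({\cal I})$ itself in every instance where $({\cal I})$ is
true.
\item[(b)] The requirement $U\subseteq\dom h$ is void if $\dom f\subseteq\dom h$. It can
also be dropped, here and in Section \ref{special}, if $h$ is the supremum of its continuous
affine minorants (for instance, convex and l.s.c.\ on a locally convex space). Indeed,
$({\cal I}')$ makes all these minorants negative on $U$, so that $h\leq0$ on $U$.
\item[(c)] The strict inequality in $S_{\eps'}$ is needed. Take
$f(x)=x+\delta_{[-1,1]}(x)$, $h(x)=x^2-1$, $\bar x=1$ and $\eps=0$. Every affine minorant
of $h$ is nonpositive on $\dom f$, yet $-1$ is a better feasible point.
\item[(d)] The necessity proof in \cite{ems} breaks down where the case $\lambda_1=0$ is
excluded. The conclusion $x^*=0$ is there extended to all
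$x^*\in\partial_{\eps'}h(\bar x)$, although $\lambda_1$ depends on $x^*$. Example \ref{ex1}
also contradicts Theorem 4 (with $G=h$) and Corollaries 1 and 3 of \cite{ems}, because
$\alpha f+\beta h$ is unbounded below for all $\alpha>0$, $\beta\geq0$.
\end{itemize}
\end{rem}

\section{Special reverse cases}\label{special}

We now recover the equivalence $({\cal O})\Leftrightarrow({\cal I})$ in its original form.
If $U\subseteq\dom h$, Theorem \ref{main} already gives $({\cal I})\Rightarrow({\cal O})$.
Conversely, suppose that $({\cal O})$ holds and $({\cal I})$ fails. The necessity proof
then provides a function $\ell$ of the form (\ref{ell}) such that
\begin{equation}\label{bad}
\ell\leq h,\qquad \ell<0\mbox{ on }U,\qquad \ell\leq0\mbox{ on }\dom f,\qquad
\alpha_\ell=0.
\end{equation}
If $f$ is bounded below, then $g$ is bounded on $U$, and $\alpha_\ell=0$ forces
\begin{equation}\label{sup}
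\sup_U\ell=0.
\end{equation}
It therefore suffices to rule out such an $\ell$.

\subsection{Finite objective}

The following result settles the case of finite $f$ and $h$ completely.

\begin{cor}\label{finite}
Assume $({\cal A})$, with $f$ finite and $U\subseteq\dom h$. If $\inf_Xf>-\infty$ or
$\inf_Xh=-\infty$, then
$$
\bar x\in\eps\mbox{-}\argmin_{h(x)\geq0}f(x)\quad\Longleftrightarrow\quad
\forall\eps'\geq0,\quad\partial_{\eps'}h(\bar x)\subseteq
\bigcup_{\alpha>0}\partial_{\alpha\eps+\eps'}(\alpha f)(\bar x).
$$
In the remaining case, the right-hand side is false whether or not $\bar x$ is
$\eps$-optimal.
\end{cor}

\noindent{\em Proof.}\quad Since $\dom f=X$, an affine function satisfying (\ref{bad}) is
a negative constant. This contradicts (\ref{sup}) if $\inf_Xf>-\infty$, and contradicts
$\ell\leq h$ if $\inf_Xh=-\infty$. In the remaining case, the real constant $\inf_Xh$
minorizes $h$ but minorizes no $\alpha g$ with $\alpha>0$.\hfill$\Box$

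\subsection{Additional convex constraints}

A convex constraint $x\in C$ is handled by adding $\delta_C$ to the objective, so it
appears in $\dom f$. Example \ref{ex2} shows that a qualification condition is then needed
even if $C$ is compact with nonempty interior. Let $N_C(z)=\partial\delta_C(z)$ denote the
normal cone.

\begin{cor}\label{compact}
Assume $({\cal A})$, with $f$ and $h$ l.s.c., $\{x:g(x)\leq0\}$ compact and
$U\subseteq\dom h$. Suppose that
$$
({\cal Q})\qquad \partial h(z)\cap N_{\dom f}(z)=\emptyset\quad\mbox{whenever}\quad
g(z)=h(z)=0.
$$
Then $({\cal O})\Leftrightarrow({\cal I})$.
\end{cor}

\noindent{\em Proof.}\quad Let $\ell$ satisfy (\ref{bad}). By compactness and lower
semicontinuity, $f$ is bounded below and the closure of $U$ is compact. By (\ref{sup}),
$\ell(z)=0$ at some point $z$ of this closure. Since $g<0$ and $h<0$ on $U$, lower
semicontinuity gives $g(z)\leq0$ and $h(z)\leq0$. As $h(z)\geq\ell(z)=0$, we get $h(z)=0$;
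hence $z\notin U$ and $g(z)=0$. Now $\ell\leq h$ gives $x^*\in\partial h(z)$, and
$\ell\leq0$ on $\dom f$ gives $x^*\in N_{\dom f}(z)$. This contradicts
$({\cal Q})$.\hfill$\Box$

\begin{rem}\em
Condition $({\cal Q})$ is vacuous if $\eps>f(\bar x)-\inf_{h(x)\geq0}f(x)$, because $g$ is
then positive on the feasible set. So, under the other hypotheses of Corollary
\ref{compact}, the criterion of \cite{ems} can fail only when $\eps$ is exactly the
optimality gap of $\bar x$.
\end{rem}

\end{document}
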